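# SIMULATING BESSEL RANDOM VARIABLES WITH THE FEWEST RANDOM BITS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give two exact generators for the Bessel distribution whose expected time in the unit-cost real model, set-up included, is uniformly bounded over all parameters. The first attains the Knuth–Yao lower bound on the number of random bits exactly. It may call exp, log and $\Gamma$, and evaluate one Bessel function. The second calls no transcendental function and, for any fixed $\varepsilon>0$, reads on average at most $H+2+\varepsilon$ bits, where $H$ is the entropy. Both results extend to the Poisson and binomial distributions.

**Keywords and phrases.** Random variate generation. Bessel distribution. Random bit model. Knuth–Yao trees. Expected time analysis. Lattice points.

**Mathematics Subject Classifications:** Primary 65C10. Secondary 68Q25, 94A17, 11P21.

## Introduction

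The Bessel distribution with parameters $\nu>-1$ and $a>0$ has probabilities

$$p_k=\frac{(a/2)^{2k+\nu}}{I_\nu(a)\,k!\,\Gamma(k+\nu+1)},\qquad k\ge 0,$$

where $I_\nu$ is the modified Bessel function of the first kind. One of its modes is $m=\lfloor(\sqrt{a^2+\nu^2}-\nu)/2\rfloor$. It occurs in the study of Bessel bridges (Pitman and Yor, 1982) and of the von Mises and randomized gamma laws (Yuan and Kalbfleisch, 2000). Devroye (2002) showed that it can be generated by rejection in uniformly bounded expected time, with the gamma function but without Bessel functions. Further methods are in Iliopoulos and Karlis (2003) and Makarov and Glew (2010).

Bounded expected time is of optimal order, but it says nothing about the randomness consumed. Suppose that an exact generator reads $N$ fair bits and returns $X$. Then $\mathbb P\{X=k,\,N\le j\}$ is a multiple of $2^{-j}$ that does not exceed $p_k$, so

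$$\mathbb P\{N>j\}\ \ge\ \tau_j\stackrel{\rm def}{=}1-2^{-j}\sum_k\lfloor 2^jp_k\rfloor,\qquad \mathbb E\{N\}\ \ge\ K\stackrel{\rm def}{=}\sum_{j\ge0}\tau_j. \tag{1}$$

Knuth and Yao (1976) described trees that attain (1), and proved that $H\le K\le H+2$, where $H=\sum_k p_k\log_2(1/p_k)$. The first non-empty levels of such a tree hold of the order of $\sqrt{m}$ leaves, whose labels depend on the binary digits of the $p_k$.

Saad and Lee (2025) traverse an optimal tree without building it, but need the distribution function and take one step for each binary digit of the output. Draper and Saad (2025) use fewer than $H+2$ bits for finitely many rational weights, after tabulating them. For Poisson and binomial laws with parameters polynomial in $n$, Bodini and Durand (2026, Proposition B.1) use $O(\log n)$ bits and $O(\log n)$ expected time. Greaves (2026) and Devroye (2026) obtain bounded worst-case time for several other laws, starting from uniform variates of infinite precision. We know of no earlier generator for the Bessel, Poisson or binomial family that is uniformly fast and attains (1).

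We construct such a generator, assuming that exp, log, $\Gamma$ and the one number $I_\nu(a)$ are available at unit cost. We then remove all of these functions. The resulting generator keeps the time bound of Devroye (2002), needs only arithmetic, square roots and rounding, and reads on average at most $H+2+\varepsilon$ bits for any fixed $\varepsilon>0$. It reads at most $K+\varepsilon$ bits on average when $m$ is large enough. We also show that these operations, with rational constants, cannot attain (1) for all parameters. The constants in the time bounds are not optimized, and we make no claim about speed in floating point.

## Main properties

We compute with real numbers. The *basic operations* are $+,-,\times,/$, comparison, integer part, square root, rounding up to a power of two (which also returns the exponent), and reading a block of random bits as an integer. Each takes one unit of time, and every bit read counts towards $N$. The bits may be taken from a single uniform $[0,1]$ variate, so all of this is available in the model of Devroye (2002).

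Set $p_k=0$ for $k<0$. We write $\Delta$ for the forward difference and $\|y\|$ for the distance from $y$ to the nearest integer. The constants $C,C_0,C_1,\dots$ and those in $O(\cdot)$ are absolute.

Let $x=(\sqrt{a^2+\nu^2}-\nu)/2$. Then $x$ and $x+\nu$ are positive, their product is $a^2/4$, and $m=\lfloor x\rfloor$. For $k\ge1$,

$$\frac{p_{k-1}}{p_k}=\frac{4k(k+\nu)}{a^2}=g(k-x),\qquad g(u)\stackrel{\rm def}{=}\Big(1+\frac ux\Big)\Big(1+\frac u{x+\nu}\Big). \tag{2}$$

Let $s$ be the smallest of $1,2,4,\dots$ with $s^2\ge m+1$, and put

$$\rho\stackrel{\rm def}{=}\frac{\log_2(2s)}{s}=O\left(\frac{\log(m+2)}{\sqrt{m+1}}\right).$$

**LEMMA 1.** (i) *If $k'$ is a neighbor of $k$ that is farther from $m$, then $p_{k'}\le p_k/(1+|k-m|/s^2)$.*

(ii) *For all $k$, $p_k\le p_m2^{1-|k-m|/s}$.*

(iii) $p_m<8/s$.

PROOF. For $k\ge m$, (2) gives $p_k/p_{k+1}\ge(k+1)/(m+1)\ge1+(k-m)/s^2$. For $1\le k\le m$, it gives $p_k/p_{k-1}\ge m/k\ge1+(m-k)/s^2$. In the remaining cases $p_{k'}=0$. This proves (i). Part (ii) follows, because every step beyond distance $s$ divides the probability by at least $1+1/s\ge 2^{1/s}$.

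Part (iii) is trivial for $s\le4$. For $s\ge8$ we have $m\ge s^2/4$. Since $x$ and $x+\nu$ exceed $m-1$, we obtain for $0\le u\le s/4$

$$\log\frac{p_m}{p_{m+u}}\le\sum_{t=1}^u\frac{2t}{m-1}\le\frac{3s^2/32}{15s^2/64}=0.4<\log 2.$$

So more than $s/4$ of the probabilities exceed $p_m/2$. $\square$

**LEMMA 2 (SMOOTHNESS).** *For all integers $k$ and $d\ge1$,*

$$|\Delta^dp_k|\le\frac1s\Big(\frac{C\sqrt d}{s}\Big)^d.$$

PROOF. For $s<32$, use $|\Delta^dp_k|\le2^d$. Let $s\ge32$, and let $\sigma^2$ be the variance. Chebyshev's inequality gives $3/4\le(4\sigma+1)p_m$, so $\sigma\ge s/64$ by Lemma 1.

For $\nu>-1$ the zeros of $J_\nu$ are real. If $j_1,j_2,\dots$ are the positive ones, the product formula for $J_\nu$ (Watson, 1944, sections 15.27 and 15.41) gives

$$\mathbb E\{z^X\}=\prod_{n\ge1}\frac{j_n^2+a^2z}{j_n^2+a^2}.$$

Thus $X$ is a sum of independent Bernoulli variables; see Pitman (1997) for this classical use of real zeros. A Bernoulli $(q)$ characteristic function has squared modulus $1-4q(1-q)\sin^2(\omega/2)$. The characteristic function $\varphi$ of $X$ therefore satisfies

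$$|\varphi(\omega)|\le e^{-2\sigma^2\sin^2(\omega/2)}\le e^{-2\sigma^2\omega^2/\pi^2},\qquad|\omega|\le\pi. \tag{3}$$

By Fourier inversion,

$$|\Delta^dp_k|\le\frac1{2\pi}\int_{-\pi}^\pi|\omega|^d|\varphi(\omega)|\,d\omega\le\frac{\Gamma((d+1)/2)}{2\pi}\Big(\frac{\pi}{\sigma\sqrt2}\Big)^{d+1}.$$

Finally, $\Gamma((d+1)/2)\le d^{d/2}$. $\square$

**LEMMA 3 (LOCAL SHAPE).** *Define $v$ by $1/v=1/x+1/(x+\nu)$. There is a constant $C_0$ such that, if $w\ge1$, $s\ge C_0w$ and $|k-m|\le ws$, then $s^2/10\le v\le s^2$ and*

$$\frac{\Delta^2p_{k-1}}{p_k}=\frac1v\Big(\frac{(k-x)^2}{v}-1\Big)+O\Big(\frac{w^3}{s^3}\Big), \tag{4}$$

$$|k-m|=\sqrt{2v\log(p_m/p_k)}+O(w^2). \tag{5}$$

PROOF. For large $C_0$ we have $m\ge s^2/4$ and $k\ge2$. The bounds on $v$ follow from $(m-1)/2\le v\le x$. Since $g(u)=1+u/v+u^2/(x(x+\nu))$, we have for $|u|\le ws+2$

$$g(u)=1+\frac uv+O\Big(\frac{w^2}{s^2}\Big),\qquad g(u+1)-g(u)=\frac1v+O\Big(\frac w{s^3}\Big). \tag{6}$$

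Put $u=k-x$ and $G=g(u+1)=1+u/v+O(w^2/s^2)$. The left side of (4) equals

$$\frac1G+g(u)-2=\frac{(G-1)^2}{G}-(G-g(u)),$$

and (4) follows from (6).

Next, $\log g(m+t-x)=t/v+O(w^2/s^2)$ for $|t|\le ws$. Summing, with $n=|k-m|$, we get $2v\log(p_m/p_k)=n^2+O(nw^2)$. This implies (5), since $|\sqrt y-n|\le|y-n^2|/n$ for $y\ge0$ and $n\ge1$. $\square$

The next lemma replaces the special functions. It extrapolates the whole distribution, with its normalization, from a few ratios next to the mode.

**LEMMA 4 (EXTRAPOLATION).** *Given integers $k$ and $t\ge1$, a multiple of $2^{-t-1}$ within $2^{-t}$ of $sp_k$ can be found with $(t+1)^{O(1)}$ basic operations.*

PROOF. Put $w=t+C_1$, $R=ws$ and $d=(C_2w)^2$, where $C_1,C_2$ are large integers. Let $r_u=p_{m+u}/p_m$ and $Z=\sum_u r_u=1/p_m$. By Lemma 1, $s/8<Z=O(s)$ and $\sum_{|u|>R}r_u=O(s2^{-w})$.

If $R\le d$, compute $P(u)=r_u$ for all $|u|\le R$ by (2). Otherwise, compute $r_0,\dots,r_{d-1}$ by (2), and form Newton's polynomial

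$$P(u)=\sum_{n=0}^{d-1}\binom un\Delta^nr_0.$$

The function $r-P$ and its first $d-1$ differences vanish at $0$, and its $d$-th difference is $\Delta^dr$. Summing $d$ times from $0$, in either direction, gives $|r_u-P(u)|\le\big|\binom ud\big|\sup|\Delta^dr|$. For $|u|\le R$, we have $\big|\binom ud\big|\le(2eR/d)^d$. By Lemma 2, with $C_2\ge4eC$,

$$|r_u-P(u)|=O\Big(\Big(\frac{2eCw}{\sqrt d}\Big)^d\Big)=O(2^{-d}).$$

The polynomial is summed in closed form by $\sum_{|u|\le R}\binom un=\binom{R+1}{n+1}-\binom{-R}{n+1}$.

In both cases, $O(d^2)$ operations yield $Z'=\sum_{|u|\le R}P(u)=Z+O(s2^{-w})$. Take $sP(k-m)/Z'$ if $|k-m|\le R$, and $0$ otherwise. This differs from $sp_k$ by $O(2^{-w})$, which is at most $2^{-t-1}$ for large $C_1$. Now round. $\square$

We next scale the probabilities. For each *level* $i\ge0$, define

$$D_i=2^i\max(1,s/8),\qquad f_i(k)=D_ip_k,\qquad W_i=\{k\in\mathbb Z:|k-m|\le(i+1)s\}.$$

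By Lemmas 1 and 2,

$$f_i<2^i,\qquad |\Delta f_i|=O(2^i/s),\qquad|\Delta^2f_i|=O(2^i/s^2). \tag{7}$$

Outside $W_i$, the values of $f_i$ are less than one and their sum is $O(s)$. Hence

$$\frac1{D_i}\sum_k\min(f_i(k),2)=O\big((i+1)2^{-i}\big). \tag{8}$$

The notation $O^*(\cdot)$ hides a fixed polynomial in the level, and a constant factor that may depend on $\varepsilon$ but not on $\nu$ or $a$.

**LEMMA 5.** *Let $\delta\le1$ be a power of two. With $(i+2+\log(1/\delta))^{O(1)}\sqrt{2^i/\delta}$ basic operations, one can find a function $\ell$ on $W_i$ such that $f_i-\delta\le\ell\le f_i$ and $\ell$ is affine on each of $O((i+1)\sqrt{2^i/\delta})$ intervals.*

PROOF. Let $h$ be the largest power of two not exceeding $\max(1,s\sqrt{\delta/2^i}/C_3)$. Interpolate $f_i$ linearly between the points of $m+h\mathbb Z$ in $W_i$. There is no error if $h=1$. Otherwise the error is at most $(h^2/8)\sup|\Delta^2f_i|\le\delta/4$ for large $C_3$. Use Lemma 4 to replace the values at the nodes by approximations within $\delta/4$, and subtract $\delta/2$. $\square$

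An approximation determines $\lfloor f_i(k)\rfloor$ unless $f_i(k)$ is near a positive integer. We must therefore bound the size of

$$E_i(\eta)\stackrel{\rm def}{=}\{k:\ f_i(k)\ge1,\ \|f_i(k)\|\le\eta\}\subseteq W_i.$$

The next two lemmas adapt the classical first and second derivative tests for lattice points near a curve (see Huxley, 1996).

**LEMMA 6.** *Let $0<\eta\le1$ and $Y\ge1$. The number of $k\in E_i(\eta)$ with $f_i(k)\le Y$ is $O((i+1)s\sqrt\eta+Y)$. Furthermore,*

$$\sum_{i\ge0}\frac{|E_i(\eta)|}{D_i}=O(\sqrt\eta+\rho).$$

PROOF. We may assume $Y\le2^i$. We may also assume $\eta\le1/4$, as otherwise the size of $W_i$ gives the first bound. Discard the $O(s\sqrt\eta+1)$ points with $|k-m|<s\sqrt\eta$.

Suppose that two remaining points lie $n$ apart on the same side of $m$, and that $f_i$ is within $\eta$ of the same integer $y\ge1$ at both. By Lemma 1(i),

$$\Big(1+\frac{\sqrt\eta}{s}\Big)^n\le\frac{y+\eta}{y-\eta}\le1+\frac{3\eta}y,$$

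so $n\le6s\sqrt\eta/y$. Summing $2(1+6s\sqrt\eta/y)$ over $y\le Y+1$ proves the first claim.

For $2^i<s$, the choice $Y=2^i$ gives $|E_i(\eta)|/D_i=O((i+1)2^{-i}\sqrt\eta+1/s)$. For $2^i\ge s$, use $|W_i|/D_i=O((i+1)2^{-i})$. Now sum over $i$. $\square$

**LEMMA 7.** *For all $n\ge0$,*

$$\sum_{i\ge n}\frac{|E_i(2^{-i/2})|}{D_i}=O\Big(\frac{2^{-n/13}}{\min(2^n,s)}\Big).$$

PROOF. Write $\delta=2^{-i/12}$, $\eta=\delta^6$, $f=f_i$ and $E=E_i(\eta)$. It suffices to show, with absolute constants, that $|E|/D_i=O^*(\delta/\min(2^i,s))$. The trivial bound $|E|/D_i=O^*(2^{-i})$ does this when $i$ is bounded, and also when $2^i\ge s/\delta$. So assume that $i$ is large and $2^i<s/\delta$, that is, $s>\delta^{-11}$. We show that $|E|=O^*(\delta s)$, which is enough.

Lemma 6 with $Y=\delta s$ handles the points with $f(k)\le\delta s$. The points with $f(k)>\delta s$ form an interval in $W_i$. Delete from it the $O(\delta s)$ points with

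$$\left|\frac{|k-x|}{\sqrt v}-1\right|\le\delta.$$

At most three intervals remain. On each such interval $J$, by (4) with $w=i+1$, the difference $\Delta^2f(k-1)$ has constant sign and

$$|\Delta^2f(k-1)|\ge\delta s\Big(\frac\delta{s^2}-O^*(s^{-3})\Big)\ge\frac{\delta^2}{2s}. \tag{9}$$

Also, by (7), $|\Delta f|=O(1/\delta)$ and $|\Delta^2f|=O(1/(\delta s))$ everywhere.

Let $Q=\lceil1/\delta\rceil$. At most $|J|/Q+1=O^*(\delta s)$ points $k\in E\cap J$ have none of $k+1,\dots,k+Q$ in $E$. For every other $k\in E\cap J$, choose $1\le h\le Q$ with $k+h\in E$. Then

$$|f(k+h)-f(k)-h\Delta f(k)|=O(\delta^{-3}/s)=O(\delta^8).$$

This is at most $\eta$ for large $i$, so $\|h\Delta f(k)\|\le3\eta$.

For fixed $h$, the function $h\Delta f$ comes within $3\eta$ of only $O(\delta^{-2})$ integers. By (9), each of them accounts for at most $1+12\eta s/\delta^2$ points of $J$. Summing over $h$, the number of such points is

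$$O\big(\delta^{-3}(1+\eta s\delta^{-2})\big)=O(\delta^{-3}+\delta s)=O(\delta s).\quad\square$$

Finally, we need a compact description of many leaves. A *list of level $i$ with $n$ pieces* is a function $c:W_i\to\{0,1,2,\dots\}$, extended by zero, that is given on each of $n$ intervals partitioning $W_i$ by a formula

$$c(k)=e_0+e_1\lfloor\alpha_1+\beta_1k\rfloor+e_2\lfloor\alpha_2+\beta_2k\rfloor.$$

Here $e_0,e_1,e_2$ are integers, and both affine functions are at most $2^{i+1}$ in absolute value on the interval. We view $c$ as the sorted sequence in which $k$ occurs $c(k)$ times. Its length is $|c|$ and its entries are $c[0],\dots,c[|c|-1]$.

**LEMMA 8.** *The length of a list with $n$ pieces, and any given entry, can be computed with $O^*(n)$ basic operations.*

PROOF. We evaluate $S=\sum_{k=0}^{r-1}\lfloor\alpha+\beta k\rfloor$ by the classical Euclidean recursion. If $r\le3$, sum directly. Otherwise, subtract from $\beta$ its nearest integer, reverse the order of summation if the slope is now negative, and subtract from $\alpha$ its integer part. This changes $S$ by an explicit amount and leaves $0\le\alpha<1$ and $0\le\beta\le1/2$. With $r'=\lfloor\alpha+\beta(r-1)\rfloor$, counting lattice points by rows gives

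$$S=rr'+\sum_{y=1}^{r'}\Big\lfloor\frac{\alpha-y}\beta\Big\rfloor.$$

This is a sum of the same type, possibly empty, with $r'\le(r+1)/2$ terms. The reduction does not increase $|\beta|$, so for our functions $r'\le1+2^{i+2}$ after the first round. Thus $O(i+1)$ operations sum $c$ over any subinterval of a piece, however long. This gives $|c|$.

To find $c[V]$, locate its piece by cumulative sums. Bisect that piece $i+3$ times, or until one point is left, always keeping the half that contains the entry. On the final interval both affine functions vary by less than one. Each integer part then has at most one jump, which one division locates. So $c$ has at most three constant runs there, and one more division gives $c[V]$. $\square$

## Random variate generation

We first allow the functions that are needed to evaluate $p_k$.

**THEOREM 1.** *Assume that $\exp$, $\log$, $\Gamma$ and one evaluation of $I_\nu(a)$ are available at unit cost, besides the basic operations. Fix $\varepsilon>0$. There is an exact Bessel $(\nu,a)$ generator such that, for all $\nu>-1$ and $a>0$:*

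(i) *$\mathbb P\{N>j\}=\tau_j$ for all $j\ge0$, and in particular $\mathbb E\{N\}=K$;*

(ii) *the expected time, set-up included, is bounded by a constant depending only on $\varepsilon$;*

(iii) *the probability that it performs any non-basic operation is at most $\varepsilon+O(\rho)$.*

Level $i$ of an optimal tree is reached with probability about $2^{-i}$. Describing it exactly takes about $\min(2^i,s)$ steps, so the direct method has unbounded expected time. We instead apply the squeeze principle (Marsaglia, 1977) to the leaves. Those certified by a cheap approximation are laid out from the left end of $[0,1)$, and the others from the right end. The position of a certified leaf then does not depend on the number of uncertified ones.

PROOF. Let $\gamma_i(k)=\lfloor f_i(k)\rfloor\bmod2$. These are binary digits of $p_k$. Since $f_0<1$,

$$\sum_{l\le i}\frac{\gamma_l(k)}{D_l}=\frac{\lfloor f_i(k)\rfloor}{D_i}\ \uparrow\ p_k\qquad(i\to\infty). \tag{10}$$

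Let $\theta\le1$ be a power of two depending only on $\varepsilon$, and put $\eta_i=\theta2^{-\lceil i/2\rceil}$. By Lemma 5, take $\ell_i$ with $f_i-\eta_i\le\ell_i\le f_i$. On $W_i$, define

$$c_i=\Big\lfloor\frac{\ell_i+1}2\Big\rfloor-\Big\lfloor\frac{\ell_i+\eta_i}2\Big\rfloor,\qquad c_i'=\gamma_i-c_i.$$

Observe that $c_i(k)=1$ if $[\ell_i(k),\ell_i(k)+\eta_i]\subseteq[y,y+1)$ for some odd $y$, and $c_i(k)=0$ otherwise. The first of these intervals contains $f_i(k)$. So $c_i'$ takes only the values $0$ and $1$, and vanishes outside $E_i(\eta_i)$. The list $c_i$ is built with $O^*(2^{3i/4})$ basic operations, and has $O^*(\min(2^{3i/4},s))$ pieces.

We claim that, given $c_i$, the list $c_i'$ can be built in time $O^*(\min(2^i,s))$. Each value of $f_i$ now costs $O(1)$. If $s<C_0(i+2)2^i$, evaluate $f_i$ on all of $W_i$. Otherwise, consider each integer $y$ with $1\le y\le f_i(m)<2^i$. The set $\{k:f_i(k)\ge y\}$ is an interval in $W_i$ that contains $m$. Apply (5) with $w=i+2$ to an endpoint and to its outer neighbor. This shows that the endpoint lies at distance

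$$\sqrt{2v\log(f_i(m)/y)}+O((i+2)^2)$$

from $m$, so $O^*(1)$ evaluations find it. We thus obtain the $O(2^i)$ constant runs of $\gamma_i$. Merging them with the pieces of $c_i$ proves the claim. Non-basic operations are used nowhere else.

Put $A_{-1}=A'_{-1}=0$ and

$$A_i=\sum_{l\le i}\frac{|c_l|}{D_l},\qquad A_i'=\sum_{l\le i}\frac{|c_l'|}{D_l}.$$

By (10), $A_\infty+A'_\infty=1$. By Lemmas 6 and 7, there is an absolute integer constant $C_4$ such that

$$A'_\infty-A'_{n-1}\le b_n\stackrel{\rm def}{=}C_4\min\Big(\frac{2^{-\lfloor n/13\rfloor}}{\min(2^n,s)},\ \sqrt\theta+\rho\Big). \tag{11}$$

The generator is as follows.

```
compute m, s, D_0.
read log_2(D_0) bits as an integer V; z ← V/D_0; n ← 0.
for i = 0, 1, 2, ... do
    build c_i and compute A_i.
    if z < A_i then return c_i[D_i (z − A_{i−1})].
    while n ≤ i and z ≥ 1 − A'_{n−1} − b_n do                 (*)
        build c'_n, compute A'_n, and set n ← n + 1.          (*)
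    if n = i + 1 and z ≥ 1 − A'_i                             (*)
        then return c'_i[D_i (z − 1 + A'_i)].                 (*)
    read one bit B; z ← z + B/D_{i+1}.
```

To verify it, cut $[A_{i-1},A_i)$ and $[1-A_i',1-A'_{i-1})$ into half-open cells of length $1/D_i$. Call these the left and right cells of level $i$, and label them in order by the entries of $c_i$ and $c_i'$. Their endpoints are multiples of $1/D_i$. All cells are disjoint, and by (10), those labeled $k$ have total length $p_k$.

Let $U$ be the uniform variate whose binary digits are the random bits. At level $i$ we have, almost surely, $z=\lfloor D_iU\rfloor/D_i$. We show by induction that the algorithm halts at level $i$ exactly when $U$ lies in a cell of level $i$, and that it returns the label of that cell.

On entering level $i$, the induction hypothesis gives $A_{i-1}\le U<1-A'_{i-1}$, and the same holds for $z$. The first test therefore succeeds exactly when $U$ is in a left cell of level $i$. If $U$ is in a right cell of level $i$, then by (11),

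$$z\ge1-A_i'\ge1-A'_\infty\ge1-A'_{n-1}-b_n\quad\text{for every }n.$$

So the while loop runs until $n=i+1$, and the last test succeeds. Conversely, that test succeeds only when $U$ is in a right cell of level $i$. In either case the entry returned is the label of the cell.

The output thus has the Bessel law. Halting at level $i$ means that $N=\log_2D_i$, so (10) gives $\mathbb P\{N>j\}=\tau_j$ for $j\ge\log_2D_0$. For smaller $j$, both sides equal one. This proves (i).

By (8), level $i$ is reached with probability $O^*(2^{-i})$. The work on the lists $c_i$ therefore has expectation $\sum_iO^*(2^{-i}2^{3i/4})$, which is bounded. The list $c_n'$ is built at most once, at a level $i\ge n$, and only if

$$1-A'_{n-1}-b_n\le U<1-A'_{i-1}\le1-A'_{n-1}.$$

This has probability at most $b_n$. The work on the lists $c_n'$, including the selection of an entry, has expectation at most

$$\sum_nb_n\,O^*(\min(2^n,s))=\sum_nO^*(2^{-n/13}).$$

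This proves (ii). Finally, a non-basic operation occurs only if the body of the while loop is entered, which has probability at most $b_0\le C_4(\sqrt\theta+\rho)$. Choosing $\theta$ with $C_4\sqrt\theta\le\varepsilon$ proves (iii). $\square$

We now dispense with all transcendental functions. Let $M(L)\ge L$ be a nondecreasing bound on the bit cost of multiplication, division and integer square root for $L$-bit integers, with $M(2L)=O(M(L))$. One may take $M(L)=O(L\log L)$ (Harvey and van der Hoeven, 2021; Brent and Zimmermann, 2010).

**THEOREM 2.** *Fix $\varepsilon>0$. There is an exact Bessel $(\nu,a)$ generator, using only basic operations and rational constants, such that for all $\nu>-1$ and $a>0$ the expected time, set-up included, is bounded by a constant depending only on $\varepsilon$, and*

$$\mathbb E\{N\}\le\min\big(H+2,\ K+O(\rho)\big)+\varepsilon.$$

*If $\nu$ and $a$ are rationals of total length $L$ bits, it can be run in integer arithmetic with an expected number of bit operations at most $M(L)$ times a constant depending on $\varepsilon$.*

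PROOF. Let $\theta\le1$ again be a small power of two. Apply Lemma 5 with $\delta=\theta/2$ and subtract $\theta/2$, to obtain

$$f_i-\theta\le\ell_i\le f_i-\theta/2\quad\text{on }W_i.$$

Set $q_i=\max(0,\lfloor\ell_i\rfloor)$ on $W_i$, $q_i=0$ elsewhere, and $q_{-1}=0$. Then $0\le f_i-q_i<1+\theta$ everywhere. On $W_{i-1}$ we have $2\ell_{i-1}\le f_i-\theta\le\ell_i$, so

$$c_i\stackrel{\rm def}{=}q_i-2q_{i-1}\ge0.$$

Split the pieces of $\ell_i$ and $\ell_{i-1}$ where these functions change sign, and merge the two partitions. This makes $c_i$ a list with $O^*(2^{i/2})$ pieces, built in time $O^*(2^{i/2})$.

Run the algorithm above with these lists and without the lines marked (\*). As before, it returns the label of the left cell that contains $U$. The probability that it returns $k$ by level $i$ is

$$\sum_{l\le i}\frac{c_l(k)}{D_l}=\frac{q_i(k)}{D_i}\ \uparrow\ p_k,$$

so it is exact. By (8), it passes level $i$ with probability $O^*(2^{-i})$. The expected time is at most $\sum_iO^*(2^{-i/2})$.

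If $2^j=D_i$, then

$$\mathbb P\{N>j\}=\frac1{D_i}\sum_k(f_i(k)-q_i(k))\le\sum_k\min\big(p_k,(1+\theta)2^{-j}\big).$$

The last bound also holds when $2^j<D_0$, since then every $p_k<2^{-j}$. For $0<p\le1$, let $y=\log_2((1+\theta)/p)$ and $t=\lceil y\rceil-y\in[0,1)$. Splitting the sum at $j=\lceil y\rceil$ and using the convexity of $t+2^{1-t}$, we find

$$\sum_{j\ge0}\min\big(p,(1+\theta)2^{-j}\big)=p\,(y+t+2^{1-t})\le p\,(y+2).$$

Therefore $\mathbb E\{N\}\le H+2+\log_2(1+\theta)$.

Next, $\lfloor f_i\rfloor-q_i$ takes only the values $0$ and $1$, and vanishes outside $E_i(\theta)$. By Lemma 6,

$$\mathbb E\{N\}-K=\sum_{i\ge0}\frac1{D_i}\sum_k\big(\lfloor f_i(k)\rfloor-q_i(k)\big)=O(\sqrt\theta+\rho).$$

A small enough $\theta$ gives both bounds on $\mathbb E\{N\}$.

Finally, let the parameters be rational. One integer square root and $O(1)$ multiplications and divisions give $m$, and the binary length of $m$ gives $s$. In Lemma 4, the at most $2d+1$ values $r_u$ that are computed have a common denominator of $O(d(L+d))$ bits. The binomial coefficients obey the same length bound. Each call at level $i$ thus costs $O^*(M(L))$ bit operations.

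The values returned are dyadic and the mesh in Lemma 5 is a power of two, so the coefficients of the lists have $O^*(L)$ bits. In the recursion of Lemma 8, a common denominator $Q$ of $\alpha$ and $\beta$ is replaced by $\beta Q\le Q/2$, so all integers keep length $O^*(L)$. No fraction needs to be reduced, and the lists are only scanned and merged. Level $i$ therefore costs $O^*(2^{i/2}M(L))$ bit operations. Multiply by $O^*(2^{-i})$ and sum. $\square$

## Lower bounds

The constant $2$ in Theorem 2 cannot be lowered. As the support is infinite, each $\tau_j$ is a positive multiple of $2^{-j}$, so $K\ge2$. Yet $H\to0$ when $a\to0$ with $\nu$ fixed. The next result shows that the term $O(\rho)$ cannot be deleted either.

**THEOREM 3.** *Let $a_0>0$ solve $I_0(a_0)=2$. If a generator uses only basic operations and rational constants, and is exact for $\nu=0$ and all $a>0$, then $\mathbb E\{N\}\ge K+1/2$ at $(\nu,a)=(0,a_0)$.*

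PROOF. Siegel (1929) proved that $J_0$ takes transcendental values at nonzero algebraic points. Since $I_0(a)=J_0(a\sqrt{-1})$, the number $a_0$ is transcendental.

Let $h$ be analytic near $a_0$ and algebraic over $\mathbb Q(a)$. If $h(a_0)$ is algebraic, then $h$ is constant. Indeed, take an irreducible polynomial $F$ with algebraic coefficients such that $F(a,h(a)-h(a_0))=0$. Then $F(a_0,0)=0$ forces $F(a,0)\equiv0$, so $F(a,y)$ is a constant multiple of $y$.

Now fix the random bits and follow a finite computation at $a_0$. By induction on the steps, every number computed is the value of such a function $h$. The observation just made shows that every comparison and rounding has the same outcome for all $a$ near $a_0$. It also shows that every square root is applied to a function that is positive or identically zero near $a_0$. Hence the same bits give the same output for all $a$ near $a_0$.

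Suppose that at $a_0$ the generator can return $0$ after reading at most one bit. Then $\mathbb P\{X=0\}\ge1/2$ for all $a$ near $a_0$. This is false for $a>a_0$, where $p_0=1/I_0(a)<1/2$. No other value can be returned that early, because $p_k<1/2$ for $k\ge1$ at $a_0$. So $\mathbb P\{N>1\}=1$, whereas $\tau_1=1/2$. Conclude by (1). $\square$

We leave open whether the Bessel function can be removed from Theorem 1 when exp, log and $\Gamma$ are kept.

## Generators for the Poisson and binomial distributions

**THEOREM 4.** *Theorems 1 and 2 hold, without any Bessel function, for the Poisson $(x)$ laws with $x>0$ and the binomial $(n,q)$ laws with $n\ge1$ and $0<q\le1/2$. Here $m=\lfloor x\rfloor$, with $x=(n+1)q$ in the binomial case.*

The case $q>1/2$ follows by symmetry.

PROOF. Put $y=n+1-x\ge x$ for the binomial law and $y=\infty$ for the Poisson law. On the support, $p_{k-1}/p_k=g(k-x)$ with

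$$g(u)=\frac{1+u/x}{1-u/y}=1+\frac{u/v}{1-u/y},\qquad\frac1v=\frac1x+\frac1y.$$

Parts (i) and (ii) of Lemma 1 used only that $g(u)\ge1+u/x$ for $u\ge0$ and $g(u)\le1+u/x$ for $u\le0$, which remains true. For part (iii), when $s\ge8$ and $0\le u\le s/4$ we have $\log g(u)\le15u/(7m)$. The number $0.4$ is then replaced by $45/112<\log2$.

Inequality (3) holds for both laws, and so does Lemma 2. The expansions (6) follow from $y\ge x$ and $g'(u)=v^{-1}(1-u/y)^{-2}$. As $x/2\le v\le x$, Lemma 3 holds too.

The remaining arguments use only Lemmas 1–3, the rational form of $p_{k-1}/p_k$, and, for Theorem 1, the evaluation of $p_k$ at unit cost. Here exp, log and $\Gamma$ suffice for that evaluation. $\square$

## References

O. Bodini and F. Durand, "Entropic sampling of exact-size context-free trees in linear time," arXiv:2612.02661, 2026.

R. P. Brent and P. Zimmermann, *Modern Computer Arithmetic*, Cambridge University Press, 2010.

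L. Devroye, "Simulating Bessel random variables," *Statistics and Probability Letters*, vol. 57, pp. 249–257, 2002.

L. Devroye, "The acceptance-complement method revisited," arXiv:2607.21275, 2026.

T. L. Draper and F. A. Saad, "Efficient rejection sampling in the entropy-optimal range," arXiv:2504.04267, 2025.

D. Greaves, "Extended one-liners for the gamma, Poisson, and binomial distributions," arXiv:2609.11539, 2026.

D. Harvey and J. van der Hoeven, "Integer multiplication in time $O(n\log n)$," *Annals of Mathematics*, vol. 193, pp. 563–617, 2021.

M. N. Huxley, *Area, Lattice Points, and Exponential Sums*, Oxford University Press, 1996.

G. Iliopoulos and D. Karlis, "Simulation from the Bessel distribution with applications," *Journal of Statistical Computation and Simulation*, vol. 73, pp. 491–506, 2003.

D. E. Knuth and A. C. Yao, "The complexity of nonuniform random number generation," in: *Algorithms and Complexity: New Directions and Recent Results*, (edited by J. F. Traub), pp. 357–428, Academic Press, New York, 1976.

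R. N. Makarov and D. Glew, "Exact simulation of Bessel diffusions," *Monte Carlo Methods and Applications*, vol. 16, pp. 283–306, 2010.

G. Marsaglia, "The squeeze method for generating gamma variates," *Computers and Mathematics with Applications*, vol. 3, pp. 321–325, 1977.

J. Pitman, "Probabilistic bounds on the coefficients of polynomials with only real zeros," *Journal of Combinatorial Theory, Series A*, vol. 77, pp. 279–303, 1997.

J. Pitman and M. Yor, "A decomposition of Bessel bridges," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, vol. 59, pp. 425–457, 1982.

F. A. Saad and W. Lee, "Random variate generation with formal guarantees," *Proceedings of the ACM on Programming Languages*, vol. 9 (PLDI), article 152, 2025.

C. L. Siegel, "Über einige Anwendungen diophantischer Approximationen," *Abhandlungen der Preussischen Akademie der Wissenschaften, Physikalisch-mathematische Klasse*, no. 1, 1929.

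G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd edition, Cambridge University Press, 1944.

L. Yuan and J. D. Kalbfleisch, "On the Bessel distribution and related problems," *Annals of the Institute of Statistical Mathematics*, vol. 52, pp. 438–447, 2000.
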